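\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[end]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\rbm}{{\rm rbm}}

\title{A sign-change proof of the error estimate for the\\
reduced conjugate gradient basis method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives an elementary proof of the error estimate of Li, Zikatanov
and Zuo for their reduced conjugate gradient basis method for fractional
diffusion. The setting is theirs: a symmetric positive definite discrete
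operator, non-negative shifts, exact arithmetic, and the exact inverse of one
shifted operator as the preconditioner. We obtain the same constant $2$ and
the same rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the
preconditioned condition number. The known proof rests on the convergence
theorem for conjugate gradients, and hence on an eigenvector expansion and
Chebyshev polynomials. We use none of these. We split one vector into
orthogonal components, weight them geometrically, and change the sign of every
other component. The change of signs multiplies the energy by at most
$\kappa$, and writing out this inequality gives the estimate.
\end{abstract}

\noindent\textbf{Key words.} Fractional PDE, Reduced Basis Method, Conjugate
Gradient Method, Error Estimate, Weighted Energy Inequality

\section{Reduced Bases for Fractional Diffusion: introduction and preliminaries}
\label{sec:intro}
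Rational approximation is a standard tool for fractional diffusion problems
$\cA^\sigma\tilde u=f$ with $0<\sigma<1$, see, e.g.,
\cite{BonitoPasciak,Hofreither}. Throughout, $\cA$ is a Symmetric Positive
Definite (SPD) operator on a finite-dimensional real space $\cH$ with inner
product $(\cdot,\cdot)$. A typical example is a finite element Laplacian, whose
mesh index we omit. Replacing $z^{-\sigma}$ by $\sum_{i=1}^nc_i/(z+t_i)$, with
real $c_i$ and $t_i\geq0$, leaves the task of computing
\begin{equation}\label{eq:u}
  u=\sum_{i=1}^nc_iu(t_i),\qquad u(t):=\cA_t^{-1}f,\qquad \cA_t:=\cA+t\cI.
\end{equation}

The \emph{Reduced Conjugate Gradient Basis Method} (RCGBM) of Li, Zikatanov and
Zuo \cite{LZZ} replaces each $u(t_i)$ by its Galerkin approximation in one small
subspace. This subspace is spanned by the first $m$ directions of the
Preconditioned Conjugate Gradient (PCG) method for a single operator $\cA_d$.
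The main theorem of that paper \cite[Theorem~3.4]{LZZ} concerns the
preconditioner $\cB=\cA_s^{-1}$, where $s,d\geq0$ and
$s\notin\{d,t_1,\ldots,t_n\}$. It bounds the energy error of the resulting
approximation $u^\rbm$ by
\begin{equation}\label{eq:goal}
  \|u-u^\rbm\|_{\cA}\leq2\sum_{i=1}^n|c_i|
  \left(\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}\right)^m
  \|u(t_i)\|_{\cA_{t_i}},
\end{equation}
where $\kappa_i$ is the spectral condition number of $\cB\cA_{t_i}$. Our purpose
is to derive \eqref{eq:goal} directly from the recurrences of the algorithm.

\subsection{Error estimates by polynomial approximation}
In \cite{LZZ} and its sequel \cite{LZZ2}, each Galerkin approximation is
identified with an iterate of an auxiliary PCG process, and the classical PCG
error bound is then quoted. The quantitative work is all in that bound, see
\cite{Daniel} and the recent accounts \cite{CarsonLiesenStrakos,Chen}. The
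shortest complete version of this argument known to us omits the auxiliary
processes but still has four stages. One shows that the subspace is a Krylov
space, and uses best approximation to compare the error with polynomials in
$\cB\cA_{t_i}$ applied to $u(t_i)$. An expansion in eigenvectors reduces the
question to scalar polynomials on an interval. Finally, one constructs a
rescaled Chebyshev polynomial and estimates it on the interval and at the origin.

There are also analyses of conjugate gradients without polynomials, going back
to Nemirovski and Yudin \cite{NemirovskiYudin}; see also
\cite[Theorem~5.4]{Chewi}. They give iteration counts of the right order in
$\kappa$. The explicit bounds of Karimi and Vavasis \cite{KarimiVavasis} and of
Diakonikolas and Orecchia \cite{DiakonikolasOrecchia} have the factor
$1-\kappa^{-1/2}$ per step for the squared error. This does not suffice for
\eqref{eq:goal}, where the corresponding factor is
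$1-4\kappa^{-1/2}+\mathcal{O}(\kappa^{-1})$.

\subsection{Error estimates by a change of signs}
Our proof constructs no comparison polynomial and no comparison iteration. It
uses the following fact. If a vector is split into components that are orthogonal
for $\cA_s$, then changing the signs of some components preserves its
$\cA_s$-energy, and so multiplies its $\cA_t$-energy by at most
$\kappa(\cB\cA_t)$. We apply this once, to a geometrically weighted version of the
sum of the exact and reduced solutions. The one-line identity
\eqref{eq:identity} and Galerkin orthogonality then give both the rate and the
constant in \eqref{eq:goal}. The conjugacy of the PCG directions and the
optimality of the PCG iterates are never used.

The ingredients have well-known sources. Lemma~\ref{lem:step} is a one-step form
of the shift invariance of Krylov spaces on which \cite{LZZ} is based, and
\eqref{eq:tri} is the tridiagonal structure of Lanczos \cite{Lanczos}. Both are
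proved below. Geometric weights are the device of Combes and Thomas
\cite{CombesThomas} for proving exponential decay. That such weights disturb the
symmetric part of an operator only to second order is exploited in
\cite{BarbarouxCombesHislop} and, for Jacobi matrices, in
\cite{JanasNabokoStolz}. The alternating change of signs is familiar from Young's
Property~A \cite{Young}. It is also known that inverses of SPD tridiagonal
matrices decay at the conjugate gradient rate, which Demko, Moss and Smith
\cite{DemkoMossSmith} proved by polynomial approximation. What is new here, as far
as we know, is the combination of weights, signs and test vector that yields the
full Galerkin error bound.

Section~\ref{sec:rcgbm} recalls the RCGBM and proves the one property of its
subspaces that we need. Section~\ref{sec:conv} contains the change of signs and
the proof of \eqref{eq:goal}. We conclude in Section~\ref{sec:con}.

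\section{Reduced Conjugate Gradient Basis Method}\label{sec:rcgbm}

\subsection{Energy Inner Products}
For $t\geq0$ we write $(v,w)_t:=(\cA_tv,w)$ and
$\|v\|_t=\|v\|_{\cA_t}:=(v,v)_t^{1/2}$. In particular,
$\|v\|_{\cA}=\|v\|_0\leq\|v\|_t$. With $\cB=\cA_s^{-1}$ we have
\begin{equation}\label{eq:ts}
  (v,w)_t=(\cB\cA_tv,w)_s.
\end{equation}
Thus $\|v\|_t^2/\|v\|_s^2$ is the Rayleigh quotient of $\cB\cA_t$, and the
condition number $\kappa(\cB\cA_t)=\lambda_{\max}/\lambda_{\min}$ is the ratio of
its maximum to its minimum. The condition number will enter only through the
consequence
\begin{equation}\label{eq:kappa}
  \|v\|_s=\|w\|_s\quad\Longrightarrow\quad
  \|v\|_t^2\leq\kappa(\cB\cA_t)\,\|w\|_t^2.
\end{equation}

\subsection{The RCGBM Algorithm}
Algorithm~\ref{a:RCGBM} is the method of \cite{LZZ} with the exact shifted inverse
as preconditioner. Its loop is the PCG recurrence \cite{HestenesStiefel} for
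$\cA_d$. We work in exact arithmetic.

\begin{algorithm}[H]
\caption{RCGBM($s,d,m$) with $\cB=\cA_s^{-1}$}\label{a:RCGBM}
\begin{algorithmic}
\State Input: $s,d\geq0$ with $s\neq d$, and an integer $m\geq1$;
\State Initialize: $r_0=f$, $p_0=z_0=\cB f$;
\For{$k=1:m-1$}
\State $\alpha_k=(r_{k-1},z_{k-1})/(\cA_dp_{k-1},p_{k-1})$;
\State $r_k=r_{k-1}-\alpha_k\cA_dp_{k-1}$, \quad $z_k=\cB r_k$;
\State $\beta_k=(r_k,z_k)/(r_{k-1},z_{k-1})$, \quad $p_k=z_k+\beta_kp_{k-1}$;
\EndFor
\State Subspaces: $\cH^k={\rm span}\{p_0,\ldots,p_{k-1}\}$ for $1\leq k\leq m$;
\State Galerkin problems: for $t=t_1,\ldots,t_n$, find $u^\rbm(t)\in\cH^m$ with
\[
  (u^\rbm(t),v)_t=(f,v)\quad\text{for all }v\in\cH^m;
\]
\State Output: $u^\rbm=\sum_{i=1}^nc_iu^\rbm(t_i)$.
\end{algorithmic}
\end{algorithm}

If some $r_k=0$, the loop stops, and we set $r_j=p_j=0$ for $j\geq k$. No other
breakdown occurs. Indeed, $(r_k,p_k)=(r_k,z_k)$ holds for $k=0$, and if it holds
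for $k-1$, then $(r_k,p_{k-1})=0$ by the choice of $\alpha_k$, so it holds for $k$.
Hence $r_k\neq0$ implies $p_k\neq0$ and $\alpha_{k+1}>0$.

\begin{lemma}\label{lem:step}
In Algorithm~\ref{a:RCGBM}, $\cB\cA_t\cH^k\subset\cH^{k+1}$ for all $t\geq0$ and
$1\leq k<m$.
\end{lemma}
\begin{proof}
The subspaces are nested, so it suffices to show
$\cB\cA_tp_{k-1}\in\cH^{k+1}$ when $p_{k-1}\neq0$. Since $z_0=p_0$ and
$z_j=p_j-\beta_jp_{j-1}$, both
\[
  \cB\cA_sp_{k-1}=p_{k-1}\qquad\text{and}\qquad
  \cB\cA_dp_{k-1}=(z_{k-1}-z_k)/\alpha_k
\]
lie in $\cH^{k+1}$. As $s\neq d$, the operator $\cA_t$ is a linear combination of
$\cA_s$ and $\cA_d$.
\end{proof}

\section{Convergence of the RCGBM}\label{sec:conv}

\subsection{The Change of Signs}
Fix $t\geq0$ and a number $\kappa>1$ with $\kappa\geq\kappa(\cB\cA_t)$. Let
\[
  q:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad
  (q+1)^2=\kappa\,(q-1)^2.
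\]
Put $\cH^0:=\{0\}$ and $\cH^{m+1}:=\cH$, and let $\cQ_k$ be the
$(\cdot,\cdot)_s$-orthogonal projection onto $\cH^k$. Every $x\in\cH$ splits as
\[
  x=x_0+\cdots+x_m,\qquad x_k:=\cQ_{k+1}x-\cQ_kx,
\]
where $x_k$ lies in $\cH^{k+1}$ and is $(\cdot,\cdot)_s$-orthogonal to $\cH^k$.

\begin{lemma}\label{lem:sign}
For every $x\in\cH$, the vector $y=\sum_{k=0}^mq^{2k}x_k$ satisfies
$(x,y)_t\geq0$.
\end{lemma}
\begin{proof}
If $j+2\leq k\leq m$, then $\cB\cA_tx_j\in\cH^{j+2}\subset\cH^k$ by
Lemma~\ref{lem:step}. By \eqref{eq:ts}, therefore,
\begin{equation}\label{eq:tri}
  (x_j,x_k)_t=0\quad\text{whenever }|j-k|\geq2.
\end{equation}
Let $v_\pm=\sum_{k=0}^m(\pm q)^kx_k$. Expanding with \eqref{eq:tri} gives
\[
  \|v_\pm\|_t^2=D\pm2N,\qquad (x,y)_t=D+(q+q^{-1})N,
\]
where $D=\sum_{k=0}^mq^{2k}\|x_k\|_t^2$ and
$N=\sum_{k=0}^{m-1}q^{2k+1}(x_k,x_{k+1})_t$. Consequently,
\begin{equation}\label{eq:identity}
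  4q\,(x,y)_t=(q+1)^2\|v_+\|_t^2-(q-1)^2\|v_-\|_t^2
  =(q-1)^2\big(\kappa\|v_+\|_t^2-\|v_-\|_t^2\big).
\end{equation}
By Pythagoras, $\|v_+\|_s=\|v_-\|_s$. The right-hand side is thus non-negative by
\eqref{eq:kappa}.
\end{proof}

\subsection{The Error Estimate}
We now prove \cite[Theorem~3.4]{LZZ}. The hypothesis
$s\notin\{t_1,\ldots,t_n\}$ made there is not needed.

\begin{theorem}\label{thm:main}
Let $\cA$ be SPD, and let $u$ be given by \eqref{eq:u} with real $c_i$ and
$t_i\geq0$. Let $s,d\geq0$ be distinct and $m\geq1$. Then the output of the
RCGBM$(s,d,m)$ with $\cB=\cA_s^{-1}$ satisfies
\[
  \|u-u^\rbm\|_{\cA}\leq2\sum_{i=1}^n|c_i|
  \left(\frac{\sqrt{\kappa(\cB\cA_{t_i})}-1}{\sqrt{\kappa(\cB\cA_{t_i})}+1}\right)^m
  \|u(t_i)\|_{\cA_{t_i}}.
\]
\end{theorem}
\begin{proof}
Fix $t=t_i$, and put $w=u(t)$ and $e=u(t)-u^\rbm(t)$. The Galerkin equations say
that $(e,v)_t=0$ for $v\in\cH^m$. In particular, $(e,w)_t=\|e\|_t^2$. Apply
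Lemma~\ref{lem:sign} to $x=2w-e$. We have
\[
  (w,x_k)_t=(f,x_k)=(p_0,x_k)_s=0\quad\text{for }k>0,\qquad
  (e,x_k)_t=0\quad\text{for }k<m.
\]
Hence $(w,y)_t=(w,x)_t$ and $(e,y)_t=q^{2m}(e,x)_t$, and the lemma reads
\begin{equation}\label{eq:test}
  0\leq(x,y)_t=2(w,x)_t-q^{2m}(e,x)_t=4\|w\|_t^2-(2+q^{2m})\|e\|_t^2.
\end{equation}
So $\|e\|_t\leq2q^{-m}\|w\|_t$. Letting $\kappa$ decrease to $\kappa(\cB\cA_t)$,
which also covers the case $\kappa(\cB\cA_t)=1$, we obtain
\begin{equation}\label{eq:single}
  \|u(t)-u^\rbm(t)\|_t\leq
  2\left(\frac{\sqrt{\kappa(\cB\cA_t)}-1}{\sqrt{\kappa(\cB\cA_t)}+1}\right)^m
  \|u(t)\|_t.
\end{equation}
The theorem follows from the triangle inequality and
$\|\cdot\|_{\cA}\leq\|\cdot\|_{t_i}$.
\end{proof}

\begin{remark}\label{rem:sharp}
The argument also recovers the exact constant given by Chebyshev polynomials. For
$x=\tau w-e$, the computation \eqref{eq:test} becomes
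\[
  0\leq\tau^2\|w\|_t^2-\big(\tau+(\tau-1)q^{2m}\big)\|e\|_t^2.
\]
The choice $\tau=2/(1+q^{-2m})$ gives $\|e\|_t\leq2\|w\|_t/(q^m+q^{-m})$.
\end{remark}

\begin{remark}
The proof of \eqref{eq:single} uses only that $\cA_s=\cB^{-1}$, $\cA_d$ and $\cA_t$
are SPD, and that the third is a linear combination of the first two. It therefore
also proves \cite[Theorem~2.3]{LZZ2}, which is the same bound for SPD families
$\theta_1(\mu)\mathbb{A}_1+\theta_2(\mu)\mathbb{A}_2$. There the preconditioner is
the exact inverse at one parameter, the PCG is run at another, and the two vectors
$(\theta_1,\theta_2)$ are assumed to be linearly independent.
\end{remark}

\section{Conclusions}\label{sec:con}
We have proved the error estimate for the RCGBM, with its original rate and
constant, from the PCG recurrence, Galerkin orthogonality and one change of signs.
The square root of the condition number comes from solving
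$(q+1)^2=\kappa(q-1)^2$ for the weight $q$. As in \cite{LZZ}, the theorem requires
the exact preconditioner $\cB=\cA_s^{-1}$. For a multigrid approximation of this
inverse, Lemma~\ref{lem:step} need not hold, and we make no claim in that case.

\end{document}
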